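# On uniqueness in the Kantorovich problem with density constraints for radial costs and singular measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kantorovich problem in which the density of a plan with respect to a product of two non-atomic, possibly singular, probability measures on $\mathbb R^n$ is bounded by a given function. This function and its product with the cost are assumed to be integrable. For every cost $g(|x-y|^2)$ with $g$ non-constant and real analytic on $(0,\infty)$, we describe all pairs of measures for which uniqueness of the optimal plan fails for some marginals and some bound. They must give positive mass to a sphere and its axis, to a helix adapted to $g$, or to an explicitly constructed pair of sets of revolution. For the cost $|x-y|^p$, $p\ne0$, obstructions other than a sphere and its axis exist exactly when $p=1$ or $p=2/k$ with an integer $1\le k\le n-1$. In particular, in the plane uniqueness holds for all non-atomic measures unless $p=1$ or $p=2$. The same uniqueness holds on surfaces for every $C^\infty$ cost with invertible mixed Hessian whose Ma–Trudinger–Wang tensor does not vanish on orthogonal pairs of non-zero vectors.

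## 1. Introduction

Uniqueness of optimal plans is a basic question in the Monge–Kantorovich theory and in its modifications. Let $\mu$ and $\nu$ be Borel probability measures on spaces $X$ and $Y$, and let $\Pi(\mu,\nu)$ be the set of probability measures on $X\times Y$ with these marginals. For a cost function $h$ one seeks a plan $\sigma\in\Pi(\mu,\nu)$ with the least value of
$$I_h(\sigma)=\int_{X\times Y}h\,d\sigma .$$
For $h(x,y)=|x-y|^p$ on $\mathbb R^n$ with $p>1$, the minimizer is unique if the minimum is finite and $\mu$ is absolutely continuous [5]. Absence of atoms is not enough. For the uniform measures on two perpendicular segments with midpoints at the origin, the cost depends only on $|x|$ and $|y|$, so uniqueness fails for every $p>0$.

Korman and McCann [8], [9] studied the problem under the additional restriction $d\sigma/d\eta\le\Phi$, where $\eta$ is Lebesgue measure. They proved uniqueness for bounded costs that are $C^2$ with $\det D^2_{xy}h\neq0$ outside a closed null set. Existence for general reference measures $\eta$ was obtained in [3]. Popova [15] considered products $\eta=\eta_1\otimes\eta_2$ of non-atomic measures. She showed that uniqueness holds if $h$ is *non-degenerate*, that is, coincides with no sum $u(x)+v(y)$ on a set of positive measure, and that this condition is sharp. Her criterion allows singular measures. However, the differential tests for it in [15] require the measures to be absolutely continuous, or at least continuous along some vectors. They do not apply, for example, to measures on general curves or fractals.

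We ask for which non-atomic measures the usual costs, the functions of the Euclidean distance, are non-degenerate. We give a complete answer in every dimension for the costs $g(|x-y|^2)$ with $g$ non-constant and analytic on $(0,\infty)$. One obstruction is common to all of them when $n\ge3$: the measures may charge a sphere and its axis. For the powers $|x-y|^p$, $p\ne0$, there are further obstructions precisely when $p=1$ or
$$p\in\Bigl\{2,\ \frac22,\ \frac23,\ \dots,\ \frac2{n-1}\Bigr\}.$$
Thus the exponent $2/3$ becomes exceptional in $\mathbb R^4$, the exponent $1/2$ in $\mathbb R^5$, and so on. In the plane the two classical costs $|x-y|$ and $|x-y|^2$ are, up to affine changes, the only costs in our class for which uniqueness can fail. For instance, let $\mu,\nu$ be any compactly supported non-atomic probability measures in the plane and let $C\ge1$. Then for $p>0$, $p\ne1,2$, exactly one plan is optimal among those with $\sigma\le C\,\mu\otimes\nu$.

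The proof reduces the question to the equation $|x-y|^2=\varphi(u(x)+v(y))$ on a product of two submanifolds. For curves this equation has been studied in connection with the distinct distances problem; see [14] for plane curves, [4], where helices appear, and [2]. The closest geometric result known to us is that of Aldape, Liu, Pylypovych, Sheffer and Vo [1], who treat conics and curves in perpendicular planes in $\mathbb R^3$. The three-dimensional pairs of revolution below are among the configurations studied there. We need arbitrary dimensions of the space and of both sets. For this we use the classical observation of Levi-Civita [10] that a function whose translates span a finite-dimensional space is an exponential polynomial.

Section 2 contains the classification theorem and its corollaries. The auxiliary statements are proved in Section 3. There we also obtain a sufficient condition for uniqueness for general smooth costs in terms of the Ma–Trudinger–Wang tensor, and give examples.

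## 2. Uniqueness of an optimal solution for radial cost functions

Throughout, $X$ and $Y$ are second countable manifolds, $\eta_1$ and $\eta_2$ are non-atomic Borel probability measures on them, and $\eta=\eta_1\otimes\eta_2$. We say that these measures *charge* a pair of Borel sets $(A,B)$ if $\eta_1(A)>0$ and $\eta_2(B)>0$. For a Borel cost $h$ consider the problem
$$I_h(\sigma)\to\min,\qquad \sigma\in\Pi_\Phi(\mu,\nu;\eta)=\{\rho\cdot\eta\in\Pi(\mu,\nu):\ 0\le\rho\le\Phi\}.\tag{2.1}$$
We call the data $(\mu,\nu,\Phi)$ *admissible* if $(1+|h|)\Phi\in L^1(\eta)$ and $\Pi_\Phi(\mu,\nu;\eta)\ne\varnothing$. A minimizer then exists (cf. [3]): writing $\rho=w\Phi$ with $0\le w\le1$, we minimize a weak\* continuous functional on a weak\* compact subset of $L^\infty(\eta)$. We say that $h$ has the *uniqueness property with respect to* $\eta$ if the minimizer is unique for all admissible data.

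**Theorem 2.1** ([15]). *Let $h$ be Borel and bounded from below. Suppose that $\eta(h=u+v)=0$ for all universally measurable functions $u(x)$, $v(y)$. Then $h$ has the uniqueness property, and every optimal plan has the form $I_W\Phi\cdot\eta$, where $I_W$ is the indicator of a Borel set.*

We shall use a local version of this theorem that needs no lower bound on $h$. It is proved directly in Proposition 3.1.

In the rest of this section $X=Y=\mathbb R^n$ and
$$h(x,y)=g(|x-y|^2),\qquad g\ \text{non-constant and real analytic on }(0,\infty).\tag{2.2}$$
The values of $h$ on the diagonal are irrelevant, since the diagonal is $\eta$-null.

By a *branch* we mean the inverse $\varphi\colon g(T)\to T$ of the restriction of $g$ to an open interval $T$ on which $g'\ne0$. Its *order* is
$$r(\varphi)=\dim\operatorname{span}\{\varphi'',\varphi''',\dots\}.$$
The order is finite exactly when $\varphi$ is an exponential polynomial, that is, a finite sum $\sum p_j(t)e^{\lambda_jt}$ with polynomials $p_j$ and $\lambda_j\in\mathbb C$. In that case we extend $\varphi$ to $\mathbb R$ by this formula.

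We call a pair of sets $(A,B)$ *exceptional* for $h$ if it is of one of the following three types.

**Spherical pairs.** These consist of a sphere $\{x\in o+L:|x-o|=R\}$ and its axis $o+L^\perp$, taken in either order. Here $o\in\mathbb R^n$, $R>0$, and $L$ is a linear subspace with $2\le\dim L\le n-1$.

**Helical pairs.** Here $A=B=\gamma(\mathbb R)$, where $\gamma\colon\mathbb R\to\mathbb R^n$ is an injective analytic curve such that $|\gamma(s)-\gamma(t)|$ depends only on $|s-t|$ (a screw line in the sense of [13]). We also require that, for some constant $c$ and a fixed sign,
$$h(\gamma(s),\gamma(t))=c\pm|s-t|,\qquad s\ne t .$$

**Pairs of revolution.** Let $\varphi\colon g(T)\to T$ be a branch of order $r\le n-2$. The span of $\varphi'',\varphi''',\dots$ is invariant under translations, so
$$\varphi''(s+t)=\sum_{i=1}^r f_i(s)\tilde f_i(t)\tag{2.3}$$
with exponential polynomials $f_i,\tilde f_i$. Take any such representation, an orthogonal decomposition $\mathbb R^n=H\oplus E\oplus F$ with $E,F\ne0$, and vectors $e_i,e_i^*\in H$, $1\le i\le r$, with $\langle e_i,e_j^*\rangle=\delta_{ij}$. Let $\xi,\zeta\colon\mathbb R\to H$ satisfy
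$$\xi'=\sum_i f_ie_i,\qquad \zeta'=-\tfrac12\sum_i\tilde f_ie_i^*.\tag{2.4}$$
Then $\partial_s\partial_t|\xi(s)-\zeta(t)|^2=\varphi''(s+t)$. Hence there are functions $P,Q$, unique up to the change $(P+c,Q-c)$, such that
$$|\xi(s)-\zeta(t)|^2+P(s)+Q(t)=\varphi(s+t).\tag{2.5}$$
For $o\in\mathbb R^n$ and intervals $J_1,J_2$ with $J_1+J_2\subset g(T)$, put
$$A=\{o+\xi(s)+a:\ s\in J_1,\ a\in E,\ |a|^2=P(s)\},$$
$$B=\{o+\zeta(t)+b:\ t\in J_2,\ b\in F,\ |b|^2=Q(t)\}.$$

**Theorem 2.2** (Classification). *Let $h$ have the form (2.2), and let $\eta_1,\eta_2$ be non-atomic probability measures on $\mathbb R^n$. Then $h$ has the uniqueness property with respect to $\eta_1\otimes\eta_2$ if and only if these measures charge no exceptional pair. In that case every optimal plan has the form $I_W\Phi\cdot\eta$.*

*Moreover, if some branch has order at most $n-2$, then there exist non-atomic measures that charge a pair of revolution and no spherical pair.*

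*Proof.* Suppose that for some admissible data there is an optimal plan not of the form $I_W\Phi\cdot\eta$. This is so whenever uniqueness fails, since we can take the half-sum of two different optimal plans. We show that an exceptional pair is charged.

Assume first that $\eta(|x-y|^2=c)>0$ for some $c>0$. Proposition 3.2, applied to $|x-y|^2-c$, gives a charged pair of infinite sets on whose product the distance is constant. By Proposition 3.3(i) it is contained in a spherical pair.

Otherwise the open set
$$\Omega=\{(x,y):x\ne y,\ g'(|x-y|^2)\ne0\}$$
has full measure, because $g'$ has at most countably many zeros. By Proposition 3.1 there are an open rectangle $X_0\times Y_0\subset\Omega$ and a point $(x_0,y_0)$ in it such that the analytic function
$$h(x,y)-h(x,y_0)-h(x_0,y)+h(x_0,y_0)$$
vanishes on a subset of $X_0\times Y_0$ of positive measure. By Proposition 3.2 it vanishes identically on $A\times B$ for a charged pair of connected submanifolds $A\subset X_0$, $B\subset Y_0$ of positive dimensions. By connectedness, the values of $|x-y|^2$ on $A\times B$ lie in one open interval on which $g'\ne0$. Proposition 3.3(ii) shows that $(A,B)$ is contained in an exceptional pair.

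Conversely, let an exceptional pair be charged. On a spherical pair $h$ depends on one variable only. On a pair of revolution $h=g(\varphi(s+t))=s+t$ by (2.5). If a helix is charged, then, since there are no atoms, so is a pair $(\gamma(J_1),\gamma(J_2))$ with disjoint compact intervals $J_1,J_2$, and $s-t$ has constant sign on $J_1\times J_2$. In each case we obtain a charged pair of disjoint compact sets $(A,B)$ such that $h=u(x)+v(y)$ on $A\times B$. The functions $u,v$ are continuous because $h$ is.

Let $\mu,\nu$ be the normalized restrictions of $\eta_1,\eta_2$ to $A,B$, and let $\Phi=2I_{A\times B}/\eta(A\times B)$. These data are admissible, and all plans in $\Pi_\Phi(\mu,\nu;\eta)$ have the same cost. Among them are the measures $(1+a(x)b(y))\cdot\mu\otimes\nu$, where $a,b$ have zero means and $|a|,|b|\le1$. Thus uniqueness fails.

For the last assertion take lines for $E$ and $F$, spanned by unit vectors $e$ and $f$, and an orthonormal system $e_i=e_i^*$ in $H$. Fix $s_0,t_0$ with $s_0+t_0\in g(T)$ and choose the constants so that
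$$\xi(s_0)=\zeta(t_0)=0,\qquad P(s_0)=Q(t_0)=\tfrac12\varphi(s_0+t_0)>0 .$$
The arcs $x(s)=\xi(s)+\sqrt{P(s)}\,e$ and $y(t)=\zeta(t)+\sqrt{Q(t)}\,f$ are defined on small intervals around $s_0$ and $t_0$. The function $|x(s)-y(t)|^2=\varphi(s+t)$ is strictly monotone in each variable. Hence the images of the normalized Lebesgue measures on these intervals are non-atomic and charge no spherical pair. ∎

**Corollary 2.3** (Powers of the distance). *Let $h(x,y)=|x-y|^p$ on $\mathbb R^n$, $p\ne0$.*

1) *If $p\ne1$ and $p\ne2/k$ for all integers $1\le k\le n-1$, then the uniqueness property fails if and only if $\eta_1,\eta_2$ charge a spherical pair.*

2) *For each of the remaining values of $p$ it fails for some non-atomic measures that charge no spherical pair.*

*Proof.* Here $\varphi(t)=t^{2/p}$. If $2/p=k$ is a positive integer, then $r(\varphi)=k-1$. Otherwise the derivatives of $\varphi$ are non-zero multiples of distinct powers of $t$, and the order is infinite. Thus pairs of revolution exist exactly for $p=2/k$ with $1\le k\le n-1$.

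Suppose that $|\gamma(s)-\gamma(t)|^p=c\pm|s-t|$. Letting $s\to t$ at a point where $\gamma'(t)\neq0$, we obtain successively $p>0$, $c=0$ and $p=1$. Conversely, for $p=1$ every straight line gives a helical pair, and the uniform measures on two disjoint segments of it charge no spherical pair. It remains to apply Theorem 2.2. ∎

**Corollary 2.4** (The plane). *Let $n=2$ and let $h$ have the form (2.2). The uniqueness property fails in exactly two cases:*

1) *$h=c_0+c_1|x-y|^2$, and $\eta_1,\eta_2$ charge a pair of perpendicular lines;*

2) *$h=c_0+c_1|x-y|$, and $\eta_1,\eta_2$ give positive mass to one and the same line.*

*Proof.* There are no spherical pairs in the plane. A pair of revolution requires $r=0$ and $H=0$. Then $g$ is affine and the two sets lie on perpendicular lines.

For a helix we have $|\gamma(s)-\gamma(t)|^2=\psi(s-t)$, so $2\langle\gamma'(s),\gamma'(t)\rangle=\psi''(s-t)$. Therefore $|\gamma'|$ and $|\gamma''|$ are constant, and $\gamma$ is a line or a circle traversed at constant speed. Injectivity excludes the circle, and on a line the defining identity gives $h=c_0+c_1|x-y|$.

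Conversely, in both cases $h$ is a sum $u(x)+v(y)$ on a charged pair of disjoint compact sets. Uniqueness then fails as in the proof of Theorem 2.2. ∎

Denote by $d(\eta_i)$ the least dimension of a $C^\infty$ submanifold of positive $\eta_i$-measure. Thus $d(\eta_i)\ge1$, and $d(\eta_i)\ge k$ if $\eta_i$ vanishes on sets of Hausdorff dimension at most $k-1$.

**Corollary 2.5.** *Let $n\ge3$ and let $h$ have the form (2.2) with $g$ not affine. If $d(\eta_1)+d(\eta_2)\ge n$, then $h$ has the uniqueness property. For every such $g$ the bound $n$ cannot be lowered.*

*Proof.* The dimensions of a sphere and its axis add up to $n-1$, which also proves the last claim. If a helix is charged, then $d(\eta_1)+d(\eta_2)=2\le n-1$.

For a pair of revolution we have $r\ge1$, so the zeros of $\xi'$ are isolated. Each of them contributes at most a sphere in a translate of $E$ to the set $A$. The rest of $A$ lies on the regular part of the curve $o+\xi$ or in the image of the immersion
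$$(s,\omega)\mapsto o+\xi(s)+\sqrt{P(s)}\,\omega,\qquad \xi'(s)\ne0,\quad P(s)>0,\quad \omega\in E,\quad |\omega|=1 .$$
So $A$ is covered by countably many submanifolds of dimension at most $\dim E$, and similarly for $B$. If this pair is charged, then $d(\eta_1)+d(\eta_2)\le\dim E+\dim F\le n-r\le n-1$. ∎

Our argument uses the fact that the mixed difference of $|x-y|^2$ is bilinear. We do not know the corresponding classification for non-Euclidean norms.

## 3. Degeneracy of a smooth cost function with respect to singular measures

We begin with the local version of Theorem 2.1. As in [9] and [15], the density is perturbed at the vertices of rectangles. Averaging over all rectangles shortens the proof. Put
$$\Delta(x,y;x',y')=h(x,y)-h(x,y')-h(x',y)+h(x',y').$$

**Proposition 3.1.** *Let $h$ be Borel and let $\Omega\subset X\times Y$ be open with $\eta(\Omega)=1$. Suppose that for some admissible data there is an optimal plan not of the form $I_W\Phi\cdot\eta$. Then there are an open rectangle $X_0\times Y_0\subset\Omega$ and a point $(x_0,y_0)$ in it such that*
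$$\eta\bigl(\{(x,y)\in X_0\times Y_0:\ \Delta(x,y;x_0,y_0)=0\}\bigr)>0 .$$

*Proof.* Let $\rho$ be the density of this plan. Since $\Omega$ is a countable union of open rectangles, for one of them and some $\varepsilon>0$ the set
$$U=(X_0\times Y_0)\cap\{\varepsilon<\rho<\Phi-\varepsilon,\ |h|\le1/\varepsilon\}$$
has positive measure. Let $\mathcal R$ be the set of quadruples $(x,y,x',y')$ for which $(x,y),(x,y'),(x',y),(x',y')\in U$. Two applications of the Cauchy–Schwarz inequality give $(\eta\otimes\eta)(\mathcal R)\ge\eta(U)^4>0$. Define
$$\theta(x,y)=\int I_{\mathcal R}(x,y,x',y')\,\Delta(x,y;x',y')\,\eta(dx'dy').$$
This function is bounded and vanishes outside $U$. The integrand changes sign under each of the transpositions $x\leftrightarrow x'$ and $y\leftrightarrow y'$. Consequently, both marginals of $\theta\cdot\eta$ are zero and
$$\int h\theta\,d\eta=\frac14\int_{\mathcal R}\Delta^2\,d(\eta\otimes\eta).$$
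For small $|c|$ the plan $(\rho+c\theta)\cdot\eta$ belongs to $\Pi_\Phi(\mu,\nu;\eta)$, so by optimality the left-hand side is zero. Hence $\Delta=0$ a.e. on $\mathcal R$, and Fubini's theorem provides the point $(x_0,y_0)\in U$. ∎

The next statement replaces a set of positive measure by a product of submanifolds. All submanifolds are embedded, but not necessarily closed.

**Proposition 3.2.** *Let $G$ be a $C^\infty$ function on an open rectangle $X_0\times Y_0$ with $\eta(G=0)>0$. Then $\eta_1,\eta_2$ charge a pair of connected $C^\infty$ submanifolds $A\subset X_0$, $B\subset Y_0$ of positive dimensions such that $G|_{A\times B}$ vanishes at some point together with all its derivatives.*

*If $X$, $Y$ and $G$ are real analytic, then $A$ and $B$ can be chosen analytic, with $G=0$ on $A\times B$.*

*Proof.* Let $Z=\{G=0\}$. Consider the pairs of smooth (respectively, analytic) submanifolds $A\subset X_0$, $B\subset Y_0$ with $\eta(Z\cap(A\times B))>0$. The pair $(X_0,Y_0)$ is one of them. Choose such a pair with the least value of $\dim A+\dim B$. Passing to open subsets, we may assume that each of $A,B$ is connected and covered by one chart. Both dimensions are positive, since there are no atoms.

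Let $G_1$ be a partial derivative of $G|_{A\times B}$ of any order, including zero. We claim that the set
$$S=\{(x,y)\in Z\cap(A\times B):\ G_1(x,y)=0,\ d_xG_1(x,y)\ne0\}$$
is null. Suppose not, and denote its sections by $S_x\subset B$ and $S^y\subset A$. Then
$$\int_B\eta\bigl(S\cap(S^y\times B)\bigr)\,\eta_2(dy)=\int_A\eta_2(S_x)^2\,\eta_1(dx)>0 .$$
Fix $y$ for which the integrand on the left is positive. The set $S^y$ lies in
$$A'=\{x\in A:\ G_1(x,y)=0,\ d_xG_1(x,y)\ne0\},$$
which is a submanifold of the same class and of dimension $\dim A-1$. Thus $\eta(Z\cap(A'\times B))>0$, contrary to minimality. The same argument applies with $d_y$ in place of $d_x$.

By induction on the order, all derivatives of $G|_{A\times B}$ vanish at almost every point of $Z\cap(A\times B)$. In the analytic case this forces $G=0$ on the connected manifold $A\times B$. ∎

We now solve the resulting functional equation. We use the following elementary fact. Let $f=\sum p_j(t)e^{\lambda_jt}$ with distinct $\lambda_j$ and non-zero $p_j$. Then every $e^{\lambda_jt}$ is a complex linear combination of translates of $f$. Indeed, the span of the translates is finite-dimensional, so it contains all derivatives of $f$, and $e^{\lambda_jt}$ is obtained from $f$ by a differential operator with constant coefficients.

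It follows that if $f$ has polynomial growth on $\mathbb R$, then all $\lambda_j$ are purely imaginary. If, in addition, $f$ has a finite limit $l$ at $+\infty$ or at $-\infty$, then $f$ is constant, by the same fact applied to $f-l$.

**Proposition 3.3.** *Let $A,B\subset\mathbb R^n$ be infinite sets.*

(i) *If on $A\times B$ the distance $|x-y|$ does not depend on one of the variables, then $(A,B)$ is contained in a spherical pair.*

(ii) *Let $h$ have the form (2.2) and let $A,B$ be connected. Suppose that on $A\times B$ we have $h=u(x)+v(y)$ and the values $|x-y|^2$ lie in an open interval $T\subset(0,\infty)$ on which $g'\neq0$. Then $(A,B)$ is contained in an exceptional pair.*

*Proof.* Fix $x_0\in A$, $y_0\in B$ and put $L=\operatorname{span}(A-x_0)$, $M=\operatorname{span}(B-y_0)$. We have
$$|x-y|^2-|x-y_0|^2-|x_0-y|^2+|x_0-y_0|^2=-2\langle x-x_0,y-y_0\rangle.\tag{3.1}$$

(i) Suppose that the distance does not depend on $x$. By (3.1), $L\perp M$. Let $o$ be the projection of $y_0$ on $x_0+L$. Then $B\subset o+L^\perp$, and $|x-o|^2=|x-y_0|^2-|y_0-o|^2$ is constant on $A$. Since both sets are infinite, this constant is positive and $2\le\dim L\le n-1$.

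(ii) Let $\varphi$ be the branch corresponding to $T$, so that
$$|x-y|^2=\varphi(u(x)+v(y))\quad\text{on }A\times B.\tag{3.2}$$
The functions $u,v$ are continuous, and by (i) we may assume that neither is constant. Then $J_1=u(A)$ and $J_2=v(B)$ are intervals of positive length, and $J_1+J_2\subset g(T)$. Put $s_0=u(x_0)$, $t_0=v(y_0)$. By (3.1),
$$-2\langle x-x_0,y-y_0\rangle=K(u(x),v(y)),\tag{3.3}$$
where $K(s,t)=\varphi(s+t)-\varphi(s+t_0)-\varphi(s_0+t)+\varphi(s_0+t_0)$.

*Step 1: decomposition of the space.* Set
$$E=L\cap M^\perp,\qquad F=M\cap L^\perp,\qquad H=(E\oplus F)^\perp,$$
and note that $E\perp F$. Let $L_1$ be the orthogonal complement of $E$ in $L$, and $M_1$ that of $F$ in $M$. Both lie in $H$. A vector of $L_1$ orthogonal to $M_1$ is orthogonal to all of $M$, so it lies in $E$ and is zero. The same holds with the roles reversed. Hence $L_1$ and $M_1$ have a common dimension $r$ and admit bases $e_i$ and $e_i^*$ with $\langle e_i,e_j^*\rangle=\delta_{ij}$.

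The projection on $F$ is constant on $A$, and the projection on $E$ is constant on $B$. Moving the origin, we may assume that $A\subset H\oplus E$ and $B\subset H\oplus F$.

*Step 2: the projections on $H$.* Each $e_i^*$ is a linear combination of vectors $y-y_0$ with $y\in B$, and each $e_i$ is a linear combination of vectors $x-x_0$ with $x\in A$. By (3.3),
$$\langle x-x_0,e_i^*\rangle=\alpha_i(u(x)),\qquad \langle y-y_0,e_i\rangle=\beta_i(v(y)),$$
where $\alpha_i,\beta_i$ are analytic near $J_1,J_2$ respectively, and $\alpha_i(s_0)=\beta_i(t_0)=0$. So the projections of $x\in A$ and $y\in B$ on $H$ are $\xi(u(x))$ and $\zeta(v(y))$, where
$$\xi=\operatorname{pr}_Hx_0+\sum_i\alpha_ie_i,\qquad \zeta=\operatorname{pr}_Hy_0+\sum_i\beta_ie_i^* .$$
Formula (3.3) becomes $K(s,t)=-2\sum_i\alpha_i(s)\beta_i(t)$. Differentiating, we obtain (2.3) and (2.4) on $J_1\times J_2$ with $f_i=\alpha_i'$ and $\tilde f_i=-2\beta_i'$.

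The functions $f_i$ are linearly independent. Indeed, $\sum c_if_i=0$ implies $\sum c_i\alpha_i=0$, whence $\sum c_ie_i^*\perp L$ and all $c_i=0$. Similarly, the $\tilde f_i$ are independent. By analyticity, for an interior point $t_1$ of $J_2$ the vectors $(\tilde f_i^{(m)}(t_1))_{i\le r}$, $m\ge0$, span $\mathbb R^r$. Since
$$\varphi^{(m+2)}(s+t_1)=\sum_i f_i(s)\tilde f_i^{(m)}(t_1),$$
the functions on the left span the same space as $f_1,\dots,f_r$. Therefore $r(\varphi)=r$, and $\varphi$ and the $f_i$ are exponential polynomials. By symmetry so are the $\tilde f_i$. All these functions, and also $\xi$ and $\zeta$, extend analytically to $\mathbb R$, and (2.3)–(2.5) hold there.

*Step 3: the case $E\ne0$, $F\ne0$.* Here $r\le\dim H\le n-2$. Comparing (3.2) with (2.5), we find
$$|\operatorname{pr}_Ex|^2+|\operatorname{pr}_Fy|^2=P(u(x))+Q(v(y))\quad\text{on }A\times B .$$
After a change $(P+c,Q-c)$ this gives $|\operatorname{pr}_Ex|^2=P(u(x))$ and $|\operatorname{pr}_Fy|^2=Q(v(y))$. So $(A,B)$ is contained in a pair of revolution.

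*Step 4: the case $E=0$* (the case $F=0$ is symmetric). Now $x=\xi(u(x))$ on $A$. By (3.2) and analytic continuation,
$$|\xi(s)-y|^2=\varphi(s+v(y))\qquad\text{for all }s\in\mathbb R,\ y\in B.\tag{3.4}$$
In particular, $\varphi\ge0$ on $\mathbb R$. Take $y,y'\in B$ with $\tau=v(y')-v(y)>0$. The triangle inequality gives
$$\bigl|\sqrt{\varphi(s+\tau)}-\sqrt{\varphi(s)}\bigr|\le|y-y'|\qquad\text{for all }s\in\mathbb R,$$
so $\varphi$ grows at most quadratically.

Let $N$ be the component of $\{\varphi>0\}$ containing $g(T)$. By analyticity $g(\varphi(t))=t$ on $N$, so $\varphi$ is strictly monotone on $N$. If $N=\mathbb R$, then $\varphi$ has a finite limit at one end of the line. It is then constant by the remark preceding the proposition, which is impossible. Nor can $N$ be bounded, since $\varphi$ would vanish at both of its ends. Thus $N=c\pm(0,\infty)$ with $\varphi(c)=0$.

Putting $s=c-v(y)$ in (3.4), we see that $y=\xi(c-v(y))$ for all $y\in B$. So both $A$ and $B$ lie on the curve $\xi$. Substituting this in (3.4) and continuing analytically in the second variable, we obtain
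$$|\xi(s)-\xi(t)|^2=\varphi(c+s-t),\qquad s,t\in\mathbb R .$$
The left-hand side is symmetric, so for $s\ne t$ it equals $\varphi(c\pm|s-t|)$ with the argument in $N$. Hence $\xi$ is injective and $h(\xi(s),\xi(t))=c\pm|s-t|$. Thus $(A,B)$ is contained in a helical pair. ∎

Propositions 3.1 and 3.2 also apply to costs that are neither radial nor analytic. Let $\dim X=\dim Y=n$. We write derivatives in $x$ before a comma and derivatives in $y$ after it, and sum over repeated indices. Suppose that the matrix $(h_{i,j})$ has an inverse $(h^{a,b})$. Tangent vectors $e$ to $X$ and $f$ to $Y$ are called *orthogonal* if $h_{i,j}e^if^j=0$. The Ma–Trudinger–Wang tensor [11] is
$$\mathfrak S(e,f)=\bigl(h_{ij,a}h^{a,b}h_{b,kl}-h_{ij,kl}\bigr)e^ie^jf^kf^l .$$
It does not depend on the coordinates chosen on $X$ and $Y$ (see [7]). Its positivity on orthogonal pairs is the standard hypothesis in the regularity theory of optimal maps. For our purpose either sign will do. The first assertion below is a dimension count with the mixed Hessian, in the spirit of [12].

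**Theorem 3.4.** *Let $\dim X=\dim Y=n$. Suppose that $h$ is $C^\infty$ with $\det(h_{i,j})\ne0$ on an open set $\Omega$ of full $\eta$-measure. Then $h$ has the uniqueness property in each of the following cases:*

1) *$d(\eta_1)+d(\eta_2)>n$;*

2) *$d(\eta_1)+d(\eta_2)\ge n$, and $\mathfrak S(e,f)\ne0$ at all points of $\Omega$ for all non-zero orthogonal $e,f$.*

*In particular, for $n=2$ the condition on $\mathfrak S$ gives uniqueness for all non-atomic measures with $\eta(\Omega)=1$.*

*Proof.* Suppose that uniqueness fails. By Propositions 3.1 and 3.2 there is a charged pair of submanifolds $(A,B)$ of positive dimensions such that the restriction of $\Delta(\cdot,\cdot\,;x_0,y_0)$ to $A\times B\subset\Omega$ vanishes to infinite order at some point. Choose coordinates near this point in which $A$ and $B$ are pieces of linear subspaces $T_1$ and $T_2$. The mixed derivatives of $h$ and of $\Delta(\cdot,\cdot\,;x_0,y_0)$ coincide. Hence, at this point, every derivative of $h$ along vectors of $T_1$ and $T_2$ that involves both variables is zero.

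In particular, the non-degenerate form $(h_{i,j})$ vanishes on $T_1\times T_2$. Therefore
$$d(\eta_1)+d(\eta_2)\le\dim T_1+\dim T_2\le n,$$
which settles case 1).

In case 2) we get $\dim T_1+\dim T_2=n$, so the mapping $w\mapsto(h_{c,a}w^c)_a$ takes $T_1$ onto the annihilator of $T_2$. Take non-zero vectors $e\in T_1$ and $f\in T_2$. They are orthogonal. The covector $(h_{ij,a}e^ie^j)_a$ annihilates $T_2$, so it equals $(h_{c,a}w^c)_a$ for some $w\in T_1$. Then
$$\mathfrak S(e,f)=h_{b,kl}w^bf^kf^l-h_{ij,kl}e^ie^jf^kf^l=0,$$
which is a contradiction. ∎

The first bound is sharp for $n\ge2$, as the quadratic cost on complementary orthogonal subspaces shows. The second is sharp for $n\ge3$: the cost $\sqrt{1+|x-y|^2}$ satisfies the condition on $\mathfrak S$ (see [11]) and degenerates on a sphere and its axis.

**Example 3.5.** For the cost $|x-y|$ in $\mathbb R^3$, the classical focal conics (see [6]) form a pair of revolution. Let $a,b,c>0$ with $a^2=b^2+c^2$, and put
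$$x(s)=(a\cos s,\ b\sin s,\ 0),\qquad y(t)=(c\cosh t,\ 0,\ b\sinh t).$$
Then $|x(s)-y(t)|=a\cosh t-c\cos s$.

For the next exceptional exponent put $w(s)=\frac13+2s-\frac43s^3-s^4$, which is non-negative on $[0,1]$. For $s,t\in[0,1]$ consider the curves in $\mathbb R^4$
$$x(s)=\bigl(s+s^2,\ s,\ \sqrt{w(s)},\ 0\bigr),\qquad y(t)=\bigl(-t,\ -t-t^2,\ 0,\ \sqrt{w(t)}\bigr).$$
Expanding the squares gives $|x(s)-y(t)|^2=\frac23(1+s+t)^3$. Thus for the cost $|x-y|^{2/3}$ all plans between two given measures on these curves are optimal. By Corollary 2.3, in $\mathbb R^3$ uniqueness for this cost fails only when a circle and its axis are charged.

**Example 3.6.** Helices other than straight lines are needed in Theorem 2.2. For $\gamma(s)=(s,\cos s,\sin s)$ we have $|\gamma(s)-\gamma(t)|^2=\varphi(|s-t|)$, where $\varphi(t)=t^2+2-2\cos t$. Since $\varphi'>0$ on $(0,\infty)$, the inverse function $g$ is analytic on $(0,\infty)$, and $h(\gamma(s),\gamma(t))=|s-t|$. Here $r(\varphi)=3$, so this cost has no pairs of revolution in $\mathbb R^3$.

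**Example 3.7.** On the sphere and in hyperbolic space the exponents $2/k\ne1$ are no longer exceptional. Let $X=Y$ be the unit sphere or the hyperbolic space of dimension $n$, and let $h=\operatorname{dist}^p$ with $p\ne0,1$. We show that uniqueness can fail only if the measures charge a pair of sets on whose product the distance does not depend on one of the variables.

The cost is analytic off the diagonal and, on the sphere, off the set of antipodal pairs. Both sets are null. If uniqueness fails, Propositions 3.1 and 3.2 give a charged pair of connected sets $(A,B)$ on which $h=u+v$. In the standard model in $\mathbb R^{n+1}$ the function $\cos\operatorname{dist}(x,y)$, respectively $\cosh\operatorname{dist}(x,y)$, is a non-degenerate bilinear form $q(x,y)$. Hence $q(x,y)=\varphi(u(x)+v(y))$, where $\varphi(t)=\cos t^{1/p}$ or $\cosh t^{1/p}$.

Suppose that neither $u$ nor $v$ is constant. Then the translates $\varphi(\cdot+t)$, $t\in v(B)$, span a finite-dimensional space on the interval $u(A)$. This space contains their derivatives in $t$, so $\varphi$ is an exponential polynomial. The behaviour of $\varphi$ as $t\to0+$ forces $2/p$ to be a positive integer. Then $\varphi$ is a transcendental entire function of order of growth $1/p$. A transcendental exponential polynomial has order of growth $1$, so $p=1$, which was excluded. This proves the claim.

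For $n=2$ the remaining possibility does not occur either. If, say, $u$ is constant, then $B$ is $q$-orthogonal to $\operatorname{span}(A-A)$. A straight line meets the model surface in at most two points, so this span has dimension at least $2$. Then $B$ lies on a line and is finite, which is impossible. Thus on the two-dimensional sphere and on the hyperbolic plane every cost $\operatorname{dist}^p$ with $p\ne0,1$, including the quadratic one, has the uniqueness property for all non-atomic measures.
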